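# Limits of the strong monotonicity of oriented distance function under renorming and applications to vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we examine whether the oriented distance function $\Delta_A$ of a closed set with $A+K\setminus\{0\}\subseteq \operatorname{int}A$ decreases strictly along every nonzero vector of the cone $K$, as stated by Tang and Gao. In every infinite-dimensional Banach space this fails for some solid cone and some convex set. For a pointed closed convex cone $K\ne\{0\}$ in a separable Banach space, an equivalent norm restores the statement if and only if $K$ is solid in a closed subspace of finite codimension. If the space is also superreflexive and $K$ is not of this kind, we construct one such set $A$ for which, under every equivalent norm, every nonzero level set of $\Delta_A$ contains a translate of every compact set. The same holds for the natural cones of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, whereas no subset of $c_0$ has this property. Consequences for scalarization and for critical values are given.

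## 1. Introduction

Scalarization replaces a vector optimization problem by a scalar one. The minimizers of the scalar problem are efficient when the scalarizing function is strongly monotone, that is, strictly monotone along every nonzero vector of the ordering cone $K$. Two standard choices are the Gerstewitz function [6] and the oriented distance function $\Delta_A$ [7, 16]. For a solid cone and a closed set $A$, the first is strongly monotone under the condition
$$A+K\setminus\{0\}\subseteq \operatorname{int}A. \tag{1}$$
The second depends on the norm, so an equivalent norm can be treated as a parameter of the method (see [2]).

Tang and Gao [15] studied $\Delta_A$ for nonconvex free disposal sets. Their Theorem 3.4 states that, in any normed space, (1) is equivalent to the strong monotonicity of $\Delta_A$. The proof of sufficiency passes a strict inequality through an infimum, which is justified when the infimum is attained. Attainment is delicate in infinite dimensions. Nearest points in closed sets exist generically exactly in reflexive Kadec–Klee spaces, by Lau [11] and Konjagin [9]. Even in $\ell_2$ they need not exist almost everywhere, as Duda [4] showed using work of Matoušek and Matoušková [12]. These counterexamples are built for a given norm and involve no order. They do not tell us whether (1) suffices, or whether a failure can be repaired by changing the norm.

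We pursue two questions. The first is for which cones one norm works for all sets satisfying (1). We answer it for pointed closed convex cones in separable Banach spaces. The second is whether, for the remaining cones, the norm can at least be adapted to the set. In separable superreflexive spaces the answer is negative in a strong form, and this is our main result (Theorems 4.2 and 4.3): there is a single closed set $A$ satisfying (1) such that, for every equivalent norm, every $r\neq0$ and every compact set $L$, the function $\Delta_A$ equals $r$ on a translate of $L$.

The idea of coding a compact set in the vector that translates it comes from the theory of Haar null sets (see Solecki [14] and Elekes and Vidnyánszky [5]). Here the vector must also code the unknown norm and the level, and the distance function itself must read the code.

The paper is organized as follows. Sect. 2 contains notation and three lemmas. Sect. 3 treats the first question, and Sect. 4 treats the second. Sect. 5 gives applications to vector optimization, and Sect. 6 concludes.

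## 2. Preliminaries

Throughout, $Y$ is a real Banach space with closed unit ball $\mathbb B$, and $\mathbb N=\{1,2,\dots\}$. An *ordering cone* is a closed convex cone $K\neq\{0\}$ for which some $\varphi\in Y^*$ is positive on $K\setminus\{0\}$. The letters $K$ and $\varphi$ always have this meaning, and $K^+$ is the positive dual cone.

If $Y$ is separable, every pointed closed convex cone $K\ne\{0\}$ is an ordering cone. Indeed, one may take $\varphi=\sum 2^{-n}g_n$, where $(g_n)$ is weak\* dense in the set of elements of $K^+$ of norm at most one.

A set $A$ is *nontrivial* if $\emptyset\ne A\ne Y$. Its oriented distance function is $\Delta_A=d_A-d_{A^c}$, where $d_A(y)=\inf_{a\in A}\|y-a\|$. A set $A$ is *free disposal* if $A+K=A$. We call it *strictly free disposal* if it is nontrivial, closed and satisfies (1). As in [15], $\Delta_A$ is *$K$-decreasing* if
$$\Delta_A(y+k)<\Delta_A(y),\qquad \forall y\in Y,\ \forall k\in K\setminus\{0\}.$$

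An equivalent norm is *admissible for $K$* if, in that norm, $\Delta_A$ is $K$-decreasing for every strictly free disposal set $A$. Thus [15, Theorem 3.4] would imply that every norm is admissible.

**Lemma 2.1.** [15, 16] *Let $A$ be nontrivial. Then $\Delta_A$ is Lipschitz of rank 1, negative on $\operatorname{int}A$, zero on $\operatorname{bd}A$ and positive elsewhere. If $A$ is free disposal, then $\Delta_A(y+k)\le\Delta_A(y)$ for all $y\in Y$ and $k\in K$.*

The next lemma is a monotone variant of Urysohn's construction in metric spaces.

**Lemma 2.2.** *Let $C\subseteq O$ be nontrivial free disposal sets, with $C$ closed and $O$ open. Then some strictly free disposal set $A$ satisfies $C\subseteq A\subseteq O$.*

**Proof.** Put
$$A=\{y: d_C(y)\le \exp(\varphi(y))\,d_{O^c}(y)\}.$$
This set is closed and contains $C$. A point of $A\setminus O$ would have distance zero from $C$, which is impossible. Hence $A\subseteq O$.

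Let $y\in A$ and $k\in K\setminus\{0\}$. Since $d_{O^c}(y+k)\ge d_{O^c}(y)>0$, we get
$$d_C(y+k)\le d_C(y)\le \exp(\varphi(y))\,d_{O^c}(y)<\exp(\varphi(y+k))\,d_{O^c}(y+k).$$
By continuity, $y+k\in\operatorname{int}A$. $\square$

**Lemma 2.3.** *If the norm is not admissible for $K$, then there are a strictly free disposal set $D$, a point $y$ and $k\in K\setminus\{0\}$ such that $d_D(y+k)=d_D(y)>0$. Moreover, $y$ has no nearest point in $D$.*

**Proof.** By Lemma 2.1, $\Delta_A(u+k)=\Delta_A(u)=:r$ for some strictly free disposal $A$, some $u$ and some $k\in K\setminus\{0\}$. By (1), $r\ne0$. If $r>0$, take $D=A$ and $y=u$.

If $r<0$, take $D=Y\setminus(-\operatorname{int}A)$ and $y=-u-k$. For $x\in D$ and $k'\in K\setminus\{0\}$, condition (1) gives $x+k'\in Y\setminus(-A)\subseteq\operatorname{int}D$. So $D$ is strictly free disposal, and the equality follows from $d_D(x)=d_{A^c}(-x)$.

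Finally, suppose that $a\in D$ is nearest to $y$. Then $a+k\in\operatorname{int}D$. Moving $a+k$ slightly towards $y+k$ gives $d_D(y+k)<d_D(y)$, a contradiction. $\square$

## 3. Monotonicity of oriented distance function for a fixed norm

We begin with a source of convex counterexamples.

**Proposition 3.1.** *Let $g_n\in K^+$ be unit functionals converging weak\* to $g$. Assume that $\|g\|<1$ and that $g(k)=0$ for some $k\in K\setminus\{0\}$. Then there is a convex strictly free disposal set $A$ with $\Delta_A(tk)=-1$ for all $t\ge0$.*

**Proof.** We may assume that $\|\varphi\|=1$. The unit functionals
$$p_n=\frac{g_n+\varphi/n}{\|g_n+\varphi/n\|}$$
are positive on $K\setminus\{0\}$ and converge weak\* to $g\in K^+$. Put $\varepsilon=(1-\|g\|)/3$ and
$$A=\{y:\ p_n(y)\ge-1\ \ \forall n,\quad g(y)\ge-1+\varepsilon\exp(-\varphi(y))\}.$$
This is a nontrivial closed convex set containing $\mathbb B$.

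At a point $x\in A+K\setminus\{0\}$, all the defining inequalities are strict. Since $p_n(x)\to g(x)>-1$, we have $\inf_np_n(x)>-1$, so $x\in\operatorname{int}A$. Thus (1) holds. For $t\geq0$ we have $tk+\mathbb B\subseteq A$, and therefore
$$1\le d_{A^c}(tk)\le1+tp_n(k)\to1. \qquad\square$$

**Theorem 3.2.** *If $\dim Y<\infty$, every norm is admissible for every ordering cone. If $\dim Y=\infty$, there are a solid ordering cone $K$ and a convex strictly free disposal set $A$ such that $\Delta_A$ is not $K$-decreasing in the given norm.*

**Proof.** The first assertion follows from Lemma 2.3.

For the second, fix linearly independent vectors $k,k_0$. The Josefson–Nissenzweig theorem says that the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit functionals (see [3]). Applied to $Y/\operatorname{span}\{k,k_0\}$, it gives such a sequence $(u_n)$ in $Y^*$ vanishing at $k$ and $k_0$.

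Choose $u,\varphi\in Y^*$ with $\|u\|=1/3$, $u(k)=0<u(k_0)$, $\varphi(k)=2\|k\|$ and $\varphi(k_0)=2\|k_0\|$. Then
$$K=\{y:\ \varphi(y)\ge\|y\|,\quad (u+u_n)(y)\ge0\ \ \forall n\}$$
is an ordering cone with $k\in K$ and $k_0\in\operatorname{int}K$. Along a subsequence, $\|u+u_n\|\to\alpha\ge2/3$. Now apply Proposition 3.1 to $g_n=(u+u_n)/\|u+u_n\|$ and $g=u/\alpha$. $\square$

**Remark 1.** Theorem 3.2 disproves the implication (a) $\Rightarrow$ (b) of [15, Theorem 3.4] in every infinite-dimensional Banach space. The direction $k$ lies on the boundary of $K$, so the example does not affect [15, Theorem 3.5], which concerns directions in $\operatorname{int}K$.

In Hilbert spaces and in $L_p$, $1<p<\infty$, the obstruction of Proposition 3.1 is the only one.

**Theorem 3.3.** *Let $Y$ and $Y^*$ be uniformly convex. The following statements are equivalent:*

(a) *The norm of $Y$ is admissible for $K$.*

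(b) *Every sequence of unit functionals $g_n\in K^+$ such that $g_n(k)\to0$ for some $k\in K\setminus\{0\}$ has a norm convergent subsequence.*

**Proof.** (a) $\Rightarrow$ (b). A sequence violating (b) has a subsequence converging weakly to some $g$ with $g(k)=0$. The convergence is not in norm, so $\|g\|<1$ by uniform convexity of $Y^*$. Proposition 3.1 then contradicts (a).

(b) $\Rightarrow$ (a). Otherwise take $D,y,k$ from Lemma 2.3. Put $r=d_D(y)$ and choose $a_n\in D$ with $\|a_n-y\|\to r$. The set $a_n+K$ misses the open ball of radius $r$ about $y+k$. By separation, there are unit functionals $g_n\in K^+$ with
$$r+g_n(k)\le g_n(a_n-y)\le\|a_n-y\|.$$
Hence $g_n(k)\to0$. By (b), along a subsequence, $g_n\to g$ in norm, and so $g(a_n-y)\to r$. By uniform convexity of $Y$, the corresponding points $a_n$ converge. Their limit is a nearest point to $y$ in $D$, a contradiction. $\square$

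**Example 3.1.** Let $H$ be a Hilbert space and let $K=\{(t,x):t\ge\|x\|\}\subseteq\mathbb R\oplus_2H$. Suppose that the unit functionals $(s_n,h_n)\in K^+=K$ tend to zero at $(t,x)\in K\setminus\{0\}$. Then $\langle h_n/s_n,x/t\rangle\to-1$, so $h_n/s_n\to-x/t$. Thus (b) holds, and the Hilbert norm is admissible for the Lorentz cone.

We now allow the norm to be chosen. Call $K$ *cofinitely solid* if it is contained in a closed subspace of finite codimension and has nonempty interior in that subspace.

**Theorem 3.4.** *Let $Y$ be separable. The following statements are equivalent:*

(a) *Some equivalent norm is admissible for $K$.*

(b) *$K^+$ contains no weak\* null sequence of unit functionals.*

(c) *$K$ is cofinitely solid.*

**Proof.** (a) $\Rightarrow$ (b). Statement (b) does not depend on the equivalent norm. Apply Proposition 3.1 with $g=0$.

(b) $\Rightarrow$ (c). Let $(F_n)$ be increasing finite-dimensional subspaces with dense union, and put $Q_n=n(\mathbb B\cap F_n)$. If $\mathbb B\not\subseteq K+Q_n$, separation gives a unit functional $g_n\in K^+$ with $\|g_n|_{F_n}\|\le1/n$. By (b), this cannot happen for every $n$. So $\mathbb B\subseteq K+Q_n$ for some $n$, and $Y_0=K-K$ has finite codimension.

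Let $\pi$ be a linear projection onto $Y_0$. The set $(\mathrm{id}-\pi)\mathbb B\subseteq(\mathrm{id}-\pi)Q_n$ is bounded, so $\pi$ is continuous and $Y_0$ is closed. The set $\pi Q_n$ is bounded and lies in the span of finitely many elements of $K$. Hence $k_0+\pi Q_n\subseteq K$, where $k_0$ is a large multiple of their sum. Since $\mathbb B\cap Y_0\subseteq K+\pi Q_n$, we obtain $k_0+(\mathbb B\cap Y_0)\subseteq K$.

(c) $\Rightarrow$ (a). Write $Y=Y_0\oplus F$, where $Y_0\supseteq K$ is closed, $\dim F<\infty$, and $k_0$ is interior to $K$ in $Y_0$. The set
$$\mathbb B'=\big((k_0-K)\cap(K-k_0)\cap\|k_0\|\mathbb B\big)+(\mathbb B\cap F)$$
is the unit ball of an equivalent norm. The compact set $\Gamma=k_0+(\mathbb B\cap F)$ satisfies $\Gamma\subseteq\mathbb B'\subseteq\Gamma-K$. Therefore, for $t>0$, a free disposal set meets $y+t\mathbb B'$ if and only if it meets $y+t\Gamma$. By compactness, every point has a nearest point in every nonempty closed free disposal set. Lemma 2.3 completes the proof. $\square$

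**Remark 2.** The equivalence of (b) and (c) is essentially known from the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [1]. Norms built from order intervals are the known device for identifying the oriented distance of a solid cone with a Gerstewitz function (see [2]).

## 4. A single set for all equivalent norms

The sets of Sect. 3 depend on the norm. We remove this dependence under the following assumption.

**(H)** *There are $q\in[1,\infty)$ and a biorthogonal system $(e_n,e_n^*)_{n\in\mathbb N}$ in $Y\times K^+$ such that $(e_n)$ is bounded and $y\mapsto(e_n^*(y))_n$ is a bounded operator from $Y$ into $\ell_q$.*

**Example 4.1.** For $1\le p<\infty$, the natural cones of $\ell_p$ and $L_p[0,1]$ satisfy (H) with $q=p$. In $\ell_p$, take the unit vectors. In $L_p[0,1]$, take disjoint sets $\Omega_n$ of measures $\mu_n>0$, and put $e_n=\mu_n^{-1/p}\mathbf 1_{\Omega_n}$ and $e_n^*(y)=\mu_n^{1/p-1}\int_{\Omega_n}y$.

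Under (H), write $y_n=e_n^*(y)$ and $t^+=\max\{t,0\}$. For $I\subseteq\mathbb N$, put
$$I[N]=\{n\in I:n>N\},\qquad \tau_I(y)=\Big(\sum_{n\in I}(y_n^+)^q\Big)^{1/q}.$$
Each $\tau_I$ is continuous, sublinear and nondecreasing along $K$. Moreover, $\tau_{\mathbb N[N]}\to0$ uniformly on compact sets as $N\to\infty$.

**Proposition 4.1.** *Assume* (H). *There are free disposal sets $C_0\subseteq O_0$, with $C_0$ closed and $O_0$ open, that have the following property. Let $V$ be a closed ball of positive radius about $0$ for any equivalent norm, and let $L$ be nonempty and compact. Then some $\bar y\in Y$ satisfies*

(i) $(\bar y+L+V)\cap O_0=\emptyset$;

(ii) $(\bar y+z+\theta V)\cap C_0\ne\emptyset$ *for all $z\in L$ and $\theta\in(1,2)$.*

*Membership of $x$ in $C_0$ or $O_0$ depends only on the coordinates $x_n$, $n\in\mathbb N$.*

The sets are countable unions of pieces. Each piece carries a finite list of guesses for the asymptotic size of $V$. The point $\bar y$ selects one sequence of correct guesses. To reach a piece that departs from this sequence, the ball must supply one extra coordinate, and it is too small to do so.

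**Proof.** *Step 1: The sets.* Partition $\mathbb N$ into infinite sets $P_0,P_1,\dots$. Give each $m\in\mathbb N$ a label
$$(a(m),b(m),c(m),\delta(m))\in\mathbb N\times(\mathbb Q\cap(0,\infty))^3,$$
so that every possible label occurs infinitely often in every $P_a$.

A *chain* is a finite sequence $s=(n_1<\dots<n_j)$, $j\geq1$, with $n_1\in P_0$ and $n_{i+1}\in P_{a(n_i)}$ for $i<j$. Put
$$T_s=\mathbb N[n_j]\setminus\big(P_0\cup P_{a(n_1)}\cup\dots\cup P_{a(n_j)}\big).$$
Let $h_s(x)$ be the minimum of the numbers
$$
\begin{aligned}
&x_{n_1}-n_1, && x_{n_{i+1}}-\delta(n_i)\quad(1\le i<j),\\
&\tau_{T_s}(x)-c(n_j),\qquad && \tau_{T_s}(x)-b(n_i)\quad(1\le i\le j).
\end{aligned}
$$
Taking unions over all chains, define
$$O_0=\bigcup_s\{h_s>0\},\qquad C_0=\bigcup_s\{h_s\ge\delta(n_j)\}.$$
Each $h_s$ is continuous and nondecreasing along $K$. So both sets are free disposal, $O_0$ is open, and $C_0\subseteq O_0$.

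To prove that $C_0$ is closed, we show that the sets $\{h_s\ge0\}$ form a locally finite family. Fix a point of $Y$ and a bounded neighborhood $U$ of it. The coordinates are uniformly bounded on $U$, so the chains whose sets meet $U$ have finitely many first terms $n_1$. Let $b>0$ be a lower bound for the corresponding numbers $b(n_1)$. For some $N$, we have $\tau_{\mathbb N[N]}<b$ on a smaller neighborhood $U'$. A chain whose set meets $U'$ must have $n_j<N$, and there are finitely many such chains.

*Step 2: The labels associated with $V$.* Now fix $V$ and $L$. For an infinite set $I\subseteq\mathbb N$, let
$$\rho(I)=\lim_{N\to\infty}\ \sup_{v\in V}\tau_{I[N]}(v)=\lim_{N\to\infty}\ \sup_{w\in L+V}\tau_{I[N]}(w).$$
Both sequences are finite and nonincreasing, and the limits agree because $L$ is compact. There is $\lambda>0$ with $\lambda e_n\in V$ for all $n$, so $\rho(I)\ge\lambda$.

Put $I_0=\mathbb N\setminus P_0$. Choose successively positive rationals $\delta_1<\lambda$ and $\delta_{i+1}\le\delta_i/2$ such that
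$$(t-\delta_{i+1})^q+\delta_i^q\ge(t+7\delta_{i+1})^q,\qquad\forall t\in[\lambda,\rho(I_0)]. \tag{2}$$

Next we choose distinct $a_1,a_2,\ldots\in\mathbb N$ such that the sets $I_i=I_{i-1}\setminus P_{a_i}$ satisfy
$$\rho(I_{i-1})-\rho(I_i)<\delta_{i+1}/2.$$
To see that this is possible, let $G\subseteq\mathbb N$ be a finite set of unused indices. Each $n\in I_{i-1}$ lies in at least $|G|-1$ of the sets $I_{i-1}\setminus P_a$, $a\in G$. Hence
$$\sum_{a\in G}\rho(I_{i-1}\setminus P_a)^q\ge(|G|-1)\,\rho(I_{i-1})^q.$$
For $|G|$ large, some $a\in G$ can serve as $a_i$.

Let $\rho=\lim_i\rho(I_i)$. Then
$$\lambda\le\rho\le\rho(I_{i-1})<\rho+\delta_{i+1},\qquad\forall i\ge1. \tag{3}$$
Choose rationals $b_i,c_i$, which are necessarily positive, with
$$\rho-\delta_{i+1}<b_i<\rho,\qquad \rho+7\delta_{i+1}<c_i<\rho+8\delta_{i+1}.$$

Also choose $v^N\in V$ with
$$\tau_{I_N[N]}(v^N)>\rho-1/N. \tag{4}$$
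Along some infinite set $\mathcal N$ of indices $N$, each coordinate $v^N_n$ converges to a number $\beta_n$. By Fatou's lemma, $(\beta_n)\in\ell_q$, so $\beta_n\to0$.

*Step 3: The point $\bar y$.* Put $a_0=0$ and
$$R=\sup\{|z_n|+2|v_n|:\ z\in L,\ v\in V,\ n\in\mathbb N\}<\infty.$$
Choose $R<m_1<m_2<\cdots$ such that $m_i\in P_{a_{i-1}}$ has the label $(a_i,b_i,c_i,\delta_i)$. By (3), the compactness of $L$ and $\beta_n\to0$, these integers can be taken so large that, for all $i\ge1$,
$$\sup_{w\in L+V}\tau_{I_{i-1}[m_i]}(w)<\rho+\delta_{i+1}, \tag{5}$$
$$\sup_{z\in L}|z_{m_{i+1}}|+2|\beta_{m_{i+1}}|<\delta_i. \tag{6}$$

Define
$$\bar y=(m_1+R+\delta_1)e_{m_1}-R\sum_{n\in P_0,\ n\le R}e_n+3\sum_{i\ge1}\delta_ie_{m_{i+1}}.$$
The series converges absolutely. For $i\geq1$, the only nonzero coordinate of $\bar y$ in $P_{a_i}$ has index $m_{i+1}$, and
$$\tau_{I_i}(\bar y)\le3\sum_{t>i}\delta_t\le6\delta_{i+1}.$$
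Put $J_i=I_{i-1}[m_i]\setminus\{m_{i+1}\}$. Then $\tau_{J_i}(\bar y)\le\tau_{I_i}(\bar y)$, and (5) gives
$$\tau_{J_i}(x)<\rho+7\delta_{i+1},\qquad\forall x\in\bar y+L+V,\ \forall i\geq1. \tag{7}$$

*Step 4: Proof of* (i). Suppose that $x\in\bar y+L+V$ and $h_s(x)>0$ for a chain $s=(n_1,\dots,n_j)$. For $n\in P_0\setminus\{m_1\}$, we have $x_n\le0$ if $n\le R$, and $x_n\le R$ if $n>R$. In both cases $x_n<n$. Hence $n_1=m_1$.

Let $i\le j$ be the largest index with $(n_1,\dots,n_i)=(m_1,\dots,m_i)$. Then $T_s\subseteq I_i[m_i]\subseteq J_i$.

**Case 1:** $i=j$. Then $\tau_{J_i}(x)\ge\tau_{T_s}(x)>c_i>\rho+7\delta_{i+1}$, contrary to (7).

**Case 2:** $i<j$. The index $n_{i+1}$ lies in $P_{a_i}$, exceeds $m_i$ and differs from $m_{i+1}$. So $n_{i+1}\in J_i\setminus T_s$. From $h_s(x)>0$ we get $x_{n_{i+1}}>\delta_i$ and $\tau_{T_s}(x)>b_i$. By (2),
$$\tau_{J_i}(x)^q\ge\tau_{T_s}(x)^q+(x_{n_{i+1}})^q>(\rho-\delta_{i+1})^q+\delta_i^q\ge(\rho+7\delta_{i+1})^q.$$
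This again contradicts (7).

*Step 5: Proof of* (ii). Fix $z\in L$ and $\theta\in(1,2)$. Since $c_j+\delta_j\to\rho>0$, there is $j$ with
$$\theta\rho-\tau_{\mathbb N[m_j]}(-\bar y-z)>c_j+\delta_j.$$
Let $s=(m_1,\dots,m_j)$, so that $T_s=I_j[m_j]$. Take $N\in\mathcal N$ large and put $x=\bar y+z+\theta v^N$.

The definition of $R$ gives $x_{m_1}\ge m_1+\delta_1$. By (6), $x_{m_{i+1}}\ge2\delta_i$ for $1\le i<j$. Since $I_N[N]\subseteq T_s$, sublinearity and (4) give
$$\tau_{T_s}(x)\ge\theta(\rho-1/N)-\tau_{T_s}(-\bar y-z)\ge c_j+\delta_j.$$
Finally, $b_i<c_j$ for all $i$. Thus $h_s(x)\ge\delta_j$, and $x\in C_0$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Assume* (H). *There is a strictly free disposal set $A$, with $0\notin A$, that has the following property. For every equivalent norm, every $r\ne0$ and every compact set $L\subseteq Y$, there is $y\in Y$ such that*
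$$\Delta_A(y+z)=r,\qquad\forall z\in L.$$
*In particular, $\Delta_A$ is not $K$-decreasing for any equivalent norm.*

**Proof.** Reindex the biorthogonal system by $\{-1,0\}\cup\mathbb N$, and apply Proposition 4.1 to the part indexed by $\mathbb N$. Put
$$
\begin{aligned}
C&=\{x: x\in C_0,\ x_0\ge1\}\cup\{x:-x\notin O_0,\ x_{-1}\ge1\},\\
O&=\{x: x\in O_0,\ x_0>0\}\cup\{x:-x\notin C_0,\ x_{-1}>0\}.
\end{aligned}
$$
These sets are free disposal, $C$ is closed, $O$ is open, $C\subseteq O$ and $0\notin O$. The set $C_0$ is nonempty and invariant under translations along $e_0$, so $C\ne\emptyset$. Lemma 2.2 gives a strictly free disposal set $A$ with $C\subseteq A\subseteq O$. This set is now fixed.

Take any equivalent norm, $r>0$ and a compact set $L$. Enlarging $L$, we may assume that $L=-L\ne\emptyset$. Let $V$ be the closed ball of radius $r$ about $0$, and take $\bar y$ from Proposition 4.1. Adding multiples of $e_0$ and $e_{-1}$ to $\bar y$ preserves (i) and (ii). So we may assume that $x_0\ge1$ and $x_{-1}\le-1$ for all $x\in W:=\bar y+L+2V$.

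For $x\in W$, the definitions give
$$x\in C_0\ \Longrightarrow\ x\in C\text{ and }-x\notin O,$$
$$x\notin O_0\ \Longrightarrow\ x\notin O\text{ and }-x\in C.$$
Hence both $D=A$ and $D=-A^c$ satisfy $C_0\cap W\subseteq D\cap W\subseteq O_0$. By (i) and (ii), $r\le d_D(\bar y+z)\le\theta r$ for all $z\in L$ and $\theta\in(1,2)$. Therefore $\Delta_A=r$ on $\bar y+L$, and $\Delta_A=-r$ on $-\bar y+L$.

For the last assertion, take $L=\{0,k\}$ with $k\in K\setminus\{0\}$. $\square$

Recall that $Y$ is superreflexive if and only if it has an equivalent uniformly convex norm. In separable spaces of this kind, there is no intermediate behavior.

**Theorem 4.3.** *Let $Y$ be separable and superreflexive, and let $K\ne\{0\}$ be a pointed closed convex cone. Exactly one of the following holds:*

(a) *$K$ is cofinitely solid, and one equivalent norm makes $\Delta_A$ $K$-decreasing for all strictly free disposal sets $A$.*

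(b) *There is one strictly free disposal set $A$ such that, for all equivalent norms, every nonzero level set of $\Delta_A$ contains a translate of every compact set.*

**Proof.** The two statements exclude each other. If $K$ is cofinitely solid, then (a) holds by Theorem 3.4.

Otherwise, the same theorem gives a weakly null sequence of unit functionals in $K^+$. By the Bessaga–Pełczyński selection principle (see [3]), it has a basic subsequence $(e_n^*)$. Its coefficient functionals are uniformly bounded. By the Hahn–Banach theorem, they extend to a bounded sequence $(e_n)$ in $Y^{**}=Y$.

We use the following theorem of James [8]: for every normalized basic sequence $(u_n)$ in a superreflexive space, there are $p\in(1,\infty)$ and $M<\infty$ such that
$$\Big\|\sum t_nu_n\Big\|\le M\Big(\sum|t_n|^p\Big)^{1/p}$$
for all finite sums. Apply it to $(e_n^*)$ in the superreflexive space $Y^*$. By duality, $\|(e_n^*(y))_n\|_q\le M\|y\|$ with $q=p/(p-1)$. Thus (H) holds, and Theorem 4.2 gives (b). $\square$

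**Remark 3.** (i) The level $r=0$ must be excluded, since (1) prevents $\operatorname{bd}A$ from containing two distinct comparable points.

(ii) Compact sets cannot be replaced by bounded sets. Indeed, a nonzero level set has empty interior, as one sees by moving towards an almost nearest point of $A$ or of $A^c$.

Theorem 4.3 does not extend to all separable Banach spaces. The natural cone of $c_0$ is not cofinitely solid, yet (b) fails there for every set.

**Theorem 4.4.** *There are an equivalent norm on $c_0$ and a compact set $L\subseteq c_0$ with the following property. For every nontrivial set $A$, the numbers $r$ for which $\{\Delta_A=r\}$ contains a translate of $L$ form a Lebesgue null set.*

**Proof.** Put
$$\kappa(x)=\sum_n2^{-n}|x_n|,\qquad \omega(t)=\int_0^t\exp(-1/s)\,ds,\qquad\Phi(x)=\|x\|_\infty+\omega(\kappa(x)).$$
The function $\omega$ is convex, strictly increasing and superadditive on $[0,\infty)$, and $\omega(t)\le t\exp(-1/t)$. The function $\Phi$ is even, convex and Lipschitz, and $\{\Phi\le1\}$ is the unit ball of an equivalent norm $\|\cdot\|$. With $e_n$ the unit vectors, let
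$$L=\{te_n:\ n\in\mathbb N,\ |t|\le1/n\}.$$
Since $\Delta_{A^c}=-\Delta_A$, it suffices to show that $d_A(Z)$ is null, where $Z$ is the set of points $y$ such that $d_A$ is constant and positive on $y+L$.

Let $y\in Z$ and $r=d_A(y)$. Choose $u^j$ with $y+ru^j\in A$ and $\|u^j\|\to1$. Then $\Phi(u^j)\to1$. We claim that $u^j\to0$ coordinatewise. Otherwise, along a subsequence, $\sigma u^j_n\ge t$ for some fixed $n$, $\sigma=\pm1$ and $t\in(0,1/(nr)]$. Since $d_A(y+r\sigma te_n)=r$, we obtain
$$1\le\Phi(u^j-\sigma te_n)\le\Phi(u^j)-\omega(2^{-n}t),$$
a contradiction. Consequently $\kappa(u^j)\to0$ and $\|u^j\|_\infty\to1$.

Now let $\|y-y'\|_\infty\le r$ and $r'=d_A(y')>0$. The claim and $y-y'\in c_0$ give $\limsup_j\|ru^j+y-y'\|_\infty\le r$. Passing to the limit in $\Phi((ru^j+y-y')/r')\ge1$, we get
$$r'-r\le r'\,\omega\big(\kappa(y-y')/r'\big). \tag{8}$$

By separability, $Z$ is a countable union of sets $Z'$ of the following kind: for some $p\in\mathbb N$, the $\|\cdot\|_\infty$-diameter of $Z'$ is at most $1/p$, and $1/p\le d_A\le p$ on $Z'$. By (8),
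$$|d_A(y)-d_A(y')|\le p\,\omega(p\,\kappa(y-y')),\qquad\forall y,y'\in Z'.$$
Divide the range of each of the first $j$ coordinates into $2^j$ intervals of length at most $2^{-j}$. This splits $Z'$ into at most $2^{j^2}$ sets of $\kappa$-diameter at most $2^{1-j}$. So the outer measure of $d_A(Z')$ is at most $2^{j^2}p\,\omega(2^{1-j}p)$, which tends to zero as $j\to\infty$. $\square$

## 5. Applications to vector optimization

Let $S$ be a nonempty set and $f:S\to Y$. Consider the problem
$$(\mathrm{VP})\qquad\min f(x)\ \text{ subject to }x\in S.$$
A point $\bar x\in S$ is *efficient* if $f(S)$ does not meet $f(\bar x)-K\setminus\{0\}$. For a nontrivial free disposal set $E$ and a reference point $y_0\in Y$, the oriented distance scalarization (cf. [15]) is
$$(\mathrm P_{-E,y_0})\qquad\min_{x\in S}\ \Delta_{-E}(f(x)-y_0).$$
Its objective equals $\Delta_E(y_0-f(x))$. If $\Delta_E$ is $K$-decreasing, every solution is efficient, whatever $y_0$ is. For strictly free disposal $E$, this guarantee therefore holds in the admissible norms of Sect. 3. Under (H), it can be lost completely.

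**Theorem 5.1.** *Let $Y$ be separable and assume* (H). *There is a strictly free disposal set $E$, with $0\notin E$, such that the following hold for every equivalent norm and every $r\ne0$.*

(i) *For every problem* (VP) *with $f(S)$ relatively compact, there is $y_0$ for which the objective of $(\mathrm P_{-E,y_0})$ is identically $r$. Thus every feasible point, efficient or not, solves the scalar problem.*

(ii) *At some point $y$ with $\Delta_E(y)=r$, the function $\Delta_E$ has Gâteaux derivative zero. In particular, $0$ belongs to the Clarke subdifferential $\partial\Delta_E(y)$.*

(iii) *The set $\{\Delta_E=r\}$ is not Haar null: every Borel probability measure on $Y$ gives positive mass to one of its translates.*

**Proof.** Let $E$ be the set of Theorem 4.2.

(i) Take $L=-\operatorname{cl}f(S)$.

(ii) Let $(w_n)$ be dense in $\mathbb B$, and take the compact set $L=\{tw_n:n\in\mathbb N,\ |t|\le1/n\}$. At the resulting point $y$, the derivative of $\Delta_E$ in each direction $w_n$ is zero. Since $\Delta_E$ is Lipschitz, the same holds in every direction.

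(iii) Every Borel probability measure on $Y$ gives positive mass to some compact set $L$, and $L$ lies in a translate of $\{\Delta_E=r\}$. $\square$

**Remark 4.** (i) The set $E$ is necessarily nonconvex. The oriented distance function of a convex set is convex [16], and so it has at most one critical value.

(ii) For nearly convex free disposal sets and solid cones, [15, Theorem 4.6] shows that there are no critical points. In Theorem 5.1, every nonzero number is a critical value, despite strict free disposal and for every equivalent norm. The failure of Sard's theorem in infinite dimensions goes back to Kupka [10]. For critical values of distance functions in finite dimensions, see [13].

## 6. Conclusion

For an ordering cone, strict free disposal makes the oriented distance function $K$-decreasing in finite dimensions. In each infinite-dimensional Banach space, this fails for some solid cone. In separable Banach spaces, renorming restores the implication exactly for cofinitely solid cones. In separable superreflexive spaces, every other ordering cone admits a single strictly free disposal set whose oriented distance function, in any equivalent norm, takes any prescribed nonzero value on a translate of any compact set. This last property cannot occur in $c_0$.

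We have not settled the following weaker question in general separable Banach spaces: does every ordering cone that is not cofinitely solid admit one strictly free disposal set whose oriented distance function is $K$-decreasing for no equivalent norm?
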